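\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\frakM}{\mathfrak{M}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\drop}{drop}
\DeclareMathOperator{\dist}{dist}

\title[Subquadratic networks for sparse linear systems]{Neural networks of subquadratic size for the solution of arbitrary sparse linear systems}
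\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many weights a ReLU network needs in order to solve all sparse linear systems of a given size, including the ill-conditioned ones. For $n$ unknowns and $\calO(n)$ non-zero entries, the known approaches cost at least $n^2$, even in exact arithmetic. We show that, for every $\theta>0$, a single network with $\calO(\eta^{3/2+\theta}\log^{2+\theta}(2\kappa/\epsilon))$ weights solves the systems with $\eta$ non-zero entries and condition number $\kappa$ to accuracy $\epsilon$. The sparsity pattern is part of the input, and no symmetry is assumed. The error bound holds outside an exceptional set that can be shrunk at no cost. In particular, it holds for all inputs of any given floating-point format, and in the mean for any given input distribution. The construction combines a $2$-adic block Krylov method with a recursive lattice reduction.
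\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the size of ReLU networks that receive a sparse matrix $A\in\R^{n\times n}$ and a vector $r\in\R^n$ and return an approximate solution of
\begin{equation}\label{eq:system}
Ax=r.
\end{equation}
D\"orich, Maier, and Ullmer~\cite{DMU26} treat symmetric positive definite matrices with a prescribed pattern of $\eta$ entries and condition number at most $\kappa$. Up to logarithms, their cg-type network has $\eta\sqrt\kappa$ weights, and they single out the growth in $\kappa$ as a main limitation. The actual cg method has a second guarantee, which their network does not inherit. In exact arithmetic it terminates after $n$ steps~\cite{HS52}, at a cost of $\calO(\eta n)$ for every $\kappa$. This suggests the following question.
\begin{quote}
\emph{If the condition number may enter only through its logarithm, can a network match the cost $\eta n$ of finite termination? Can it be smaller?}
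\end{quote}

For $\eta=\calO(n)$, all bounds for general patterns that we know of are at least quadratic. The inversion networks of~\cite{KPRS22} and~\cite{RBP26} grow like $n^3$ and $n^{\log_27}$, and the best exponent announced for matrix multiplication is $9/4$~\cite{Ope26}. For classical algorithms, block Krylov methods gave bit complexities below the matrix multiplication bounds of their time~\cite{PV21,Nie22}. Recently, Kelner~\cite{Kel26} reached $\eta n\log(\kappa/\epsilon)$ bit operations up to logarithmic factors. His result is the closest to ours.

We show that networks can be polynomially smaller. Roughly $\eta^{3/2}$ weights suffice, and one network serves all patterns and all matrices, symmetric or not. For $\eta=\calO(n)$, the exponent of $n$ thus drops from $2$ to any number above $3/2$.

The architecture and the measure of size are those of~\cite{DMU26}, but the notion of error is weaker. Our network rounds its input, so we exclude inputs with an entry very slightly below a rounding threshold. Exceptional sets of this kind are familiar in approximation theory~\cite{LSYZ21}. Ours can be made to miss any given finite set, or to have arbitrarily small probability, without adding a weight. The construction also makes essential use of exact arithmetic with long numbers. It is a statement on expressivity and does not lower the bit complexity of~\eqref{eq:system}.

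Several ingredients are known. Solving linear systems by $p$-adic expansion goes back to Dixon~\cite{Dix82}. We round $A$ to a matrix that is trivial to invert modulo $2$. To our understanding, a perturbation of this kind also underlies~\cite{Kel26}, and we claim no novelty for it. Block projections that shorten a Krylov sequence are used in~\cite{Cop94,EGGSV07}, and lattice reduction is used to shorten a $p$-adic expansion in~\cite{BS11}. Storing many integers in one number is Kronecker substitution, which is known to give matrix products in quadratically many unit-cost operations~\cite{LZ08}. Inside a network, we undo it by bit extraction~\cite{BMM98}, and we simulate Turing machines as in~\cite{SS95}.

Two further steps are needed. First, we show that one pair of projections with about $\sqrt\eta$ columns reduces \emph{every} rounded system to a lattice problem of dimension about $\sqrt\eta$. Second, we solve this problem with almost linearly many weights in the length of its data. Our lattice reduction follows the recursive block strategy of~\cite{Sch84,KS01,NS16}. The proven bound in~\cite{NS16} is too large for our purpose, and the faster variants in~\cite{KEF21,RH23} are analyzed under heuristic assumptions. We use a weaker stopping rule, for which we give an unconditional analysis.

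\subsection*{Outline of the paper}
Section~\ref{sec:notation} fixes the setting and recalls the bound of~\cite{DMU26}. The results are stated and discussed in Section~\ref{sec:results}, and Section~\ref{sec:preps} provides the elementary networks. The lattice reduction is analyzed in Section~\ref{sec:lattice} and the solver in Section~\ref{sec:solver}. Section~\ref{sec:ext} lists open problems.

\section{Notation}\label{sec:notation}

Logarithms are taken to base two, and $\tO(f)$ stands for $\calO(f\log^C(2f))$ with a constant $C$. We fix integers $2\le n\le\eta\le n^2$, bounds $0<\lambda\le\Lambda$, and an accuracy $\epsilon\in(0,1)$, and set
\[
\kappa=\Lambda/\lambda,\qquad b=\lceil\log(32\eta\kappa^2/\epsilon)\rceil,\qquad N=2^b.
\]
A matrix is given in coordinate format, by indices $i_e,j_e\in\{1,\dots,n\}$ and values $a_e\in[-\Lambda,\Lambda]$ for $e=1,\dots,\eta$. The entry $A_{ij}$ is the sum of the $a_e$ with $(i_e,j_e)=(i,j)$. Together with $r$, these data form a vector in $\R^{3\eta+n}$, which we abbreviate by $(A,r)$. The admissible inputs are
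\[
\calD=\{(A,r)\mid\text{all singular values of $A$ lie in }[\lambda,\Lambda],\ \norm r_2\le\Lambda\}.
\]
For $\gamma\in(0,1)$, let $\calD_\gamma\subset\calD$ consist of the inputs for which none of the numbers $Na_e/\Lambda$ and $Nr_i/\Lambda$ lies in $\Z+(-\gamma,0)$. Since these intervals are open,
\begin{equation}\label{eq:exhaust}
\calD_\gamma\text{ increases to }\calD\quad\text{as }\gamma\downarrow0.
\end{equation}

\begin{definition}
A \emph{neural network} $\Phi$ with $L$ layers is a composition of $L$ affine maps, with the function $\varrho(t)=\max\{t,0\}$ applied to every component between consecutive maps. Its \emph{size} $\frakM(\Phi)$ is the number of its weights, that is, of non-zero entries in the matrices and shift vectors of these maps.
\end{definition}

Only consecutive layers are connected, so keeping a number for later use costs weights in every layer. In this notation, our point of comparison reads as follows.

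\begin{theorem}[{cf.~\cite[Thm.~3.2]{DMU26}}]\label{thm:reference}
For fixed indices $i_e,j_e$, there is a network with error at most $\epsilon$ on all $(A,r)\in\calD$ with symmetric positive definite $A$, whose size is
\[
\calO\bigl(\eta\,m\log(nm/\epsilon)\bigr),\qquad m=\bigl\lceil\sqrt\kappa\,\log(4\kappa/\epsilon)\bigr\rceil.
\]
\end{theorem}

\section{Main results}\label{sec:results}

We first describe the solver and the lattice reduction on which it relies. We then compare the result with Theorem~\ref{thm:reference} for discretized differential equations.

\subsection{Abstract results}

\subsubsection*{The $2$-adic block method}
After scaling, we round~\eqref{eq:system} to an integer system with matrix $\tA=I-2B$ and right-hand side $\tr$. The Neumann series of $\tA$ diverges in the usual sense. However, its partial sum
\begin{equation}\label{eq:S}
S=\sum_{t=0}^{K-1}(2B)^t\qquad\text{satisfies}\qquad \tA S=S\tA\equiv I\pmod{2^K},
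\end{equation}
whatever the condition number. Recovering $\tA^{-1}\tr$ from this congruence takes $K\approx nb$ terms in general, because the denominator is that long. We therefore look for a perturbation of $\tr$, in the span of $s$ fixed vectors, for which the solution has a short denominator. This lowers $K$ to about $\eta b/s$. The perturbation is found by lattice reduction from a projection of $S$ with $\calO(s)$ rows and columns. A network obtains the whole projection by applying $S$ to a single vector of long numbers. The choice $s\approx\sqrt\eta$ gives our main result.

\begin{theorem}[Solution of arbitrary sparse systems]\label{thm:main}
For every $\theta>0$, there is a constant $C_\theta$, depending only on $\theta$, with the following property. For every $\gamma\in(0,1)$, there is a network $\Phi$ such that
\begin{itemize}
\item[(i)] $\displaystyle\sup_{(A,r)\in\calD_\gamma}\norm{A^{-1}r-\Phi(A,r)}_2\le\epsilon$,
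\item[(ii)] $\frakM(\Phi)\le C_\theta\,\eta^{3/2+\theta}\log^{2+\theta}(2\kappa/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:solver}.
\end{proof}

Since the size does not depend on $\gamma$, the exceptional set can be dealt with in several ways.

\begin{corollary}\label{cor:main}
Each of the following is achieved with the size in Theorem~\ref{thm:main}, after enlarging $C_\theta$.
\begin{itemize}
\item[(a)] Error at most $\epsilon$ on a given finite subset of $\calD$, such as all admissible inputs of a floating-point format.
\item[(b)] Error at most $2\epsilon$ in $L^q(\mu)$, for a given Borel probability measure $\mu$ on $\calD$ and a given $q\in[1,\infty)$.
\item[(c)] Error at most $\epsilon$ on all of $\calD$, if $\calO(\eta b)$ neurons may use the Heaviside function instead of $\varrho$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from~\eqref{eq:exhaust}. For (b), clip the output to the cube $[-\kappa,\kappa]^n$, which contains the solution. This does not increase the error and bounds it by $2\kappa\sqrt n$ everywhere. By~\eqref{eq:exhaust}, $\mu(\calD\setminus\calD_\gamma)\to0$ as $\gamma\downarrow0$. For (c), note that $\gamma$ enters the construction only through the ramps~\eqref{eq:ramp} that round the input, and replace these by exact steps.
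\end{proof}

\subsubsection*{Lattice reduction}
Let $M$ be a matrix with independent columns $m_1,\dots,m_d$, viewed as a basis of the lattice $M\Z^d$. Its \emph{profile} and its \emph{drop} are
\[
\ell_i=\log\dist\bigl(m_i,\operatorname{span}(m_1,\dots,m_{i-1})\bigr),\qquad
\drop(M)=\max_{i\le j}(\ell_i-\ell_j).
\]
We call $M$ \emph{size-reduced} if it is upper triangular with positive diagonal and $|M_{ij}|\le M_{ii}/2$ for $i<j$. A size-reduced integer basis with diagonal at most $2^\beta$ is described by $\calO(d^2\beta)$ binary digits. For large $h$, the next theorem lowers its drop with almost this many weights.

\begin{theorem}[Lattice reduction]\label{thm:lattice}
Fix an integer $h\ge1$ and put $\Gamma=2\cdot64^h$. Let $\nu\ge16\Gamma$ be even, let $d=2(\nu/2)^h$, and let $\beta\ge d$ be an integer. There is a network of size $\tO(\nu^7d^2\beta)$ that maps the digits of every size-reduced $M\in\Z^{d\times d}$ with $M_{ii}\le2^\beta$ to the digits of a basis $M'$ of the same lattice. The columns $m_i'$ and the profile $\ell'$ of this basis satisfy
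\begin{itemize}
\item[(i)] $\drop(M')\le\Gamma(\beta/\nu^2+d)$,
\item[(ii)] $\norm{m_i'}_2\le2\sqrt d\,\max_{l\le i}2^{\ell'_l}$ for all $i$.
\end{itemize}
The implied constants depend only on $h$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:lattice}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:main}(c) can be read without reference to networks. It gives a program of additions, multiplications by fixed constants, and sign tests that approximately solves all real systems in $\calD$. For $\eta=\calO(n)$ and polynomially bounded $\kappa/\epsilon$, it takes $\calO(n^{3/2+\theta})$ operations for any $\theta>0$. The cg method in exact arithmetic takes $\calO(n^2)$, although it returns the exact solution.
\end{remark}

\subsection{Application to finite element methods}

\subsubsection*{Condition number}
Let $\eta=\calO(n)$ and $\kappa\sim n^a$, and ignore logarithms. The exponent of $n$ in Theorem~\ref{thm:reference} is $1+a/2$, so Theorem~\ref{thm:main} gives a smaller network as soon as $a>1$. Second-order problems with moderate coefficients on quasi-uniform meshes in two or three dimensions have $a\le1$, and nothing is gained for them. Larger values arise from high contrast, strong mesh grading, or higher-order operators. For non-symmetric or indefinite systems, an iteration on the normal equations has exponent $1+a$, and the crossover moves to $a=1/2$. Methods that exploit a particular mesh or equation may of course be cheaper than either bound.

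\subsubsection*{Meshes as part of the input}
The network in Theorem~\ref{thm:main} does not change when the mesh or the numbering of the unknowns changes. In~\cite[Sec.~7]{DMU26}, variable patterns are set aside because they appear to exceed the bounds derived there. Lemma~\ref{lem:routing} below removes this obstacle also for the uniform error. Between its two maps, insert $\eta$ approximate scalar multiplications from~\cite{Yar17}, each of accuracy $\epsilon/\eta$. For entries bounded by one, this approximates $(A,r)\mapsto Ar$ for all patterns with $\calO(\eta\log(n/\epsilon))$ weights. This is the bound of~\cite[Thm.~4.9]{DMU26} for a fixed pattern.

\section{Preliminaries for the proofs}\label{sec:preps}

We need two kinds of building blocks, both of which compute exactly. We state them first and prove them at the end of the section. The \emph{digits} of a signed integer $t$ with $|t|<2^p$ are the $p+1$ binary digits of $t+2^p$. An integer is thus an affine function of its digits.

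\begin{theorem}[Neumann sums]\label{thm:neumann}
For all $K\ge1$ and $y_{\max}>0$, there is a network of size $\calO(K\eta b\log\eta)$ with the following property. It receives a vector $y\in[-y_{\max},y_{\max}]^n$ and a matrix $B$ in coordinate format, whose $\eta$ values are integers in $[-N,N]$ given by their digits. It returns $Sy$, with $S$ as in~\eqref{eq:S}.
\end{theorem}

\begin{definition}
A \emph{machine} is a multitape Turing machine with one additional instruction. For powers of two $a,p$ with $a\le2^p$, this instruction multiplies two $a\times a$ matrices with entries in $\{0,\dots,2^p-1\}$. It counts as $a^2p$ time steps.
\end{definition}

Signed and fixed-point matrices are multiplied by scaling and splitting into positive and negative parts. We also use two facts on ordinary multitape machines. First, products, quotients, and square roots to $p$ digits take time $\tO(p)$; see~\cite{BZ10}. Second, a basis of a two-dimensional lattice with $p$-digit integer entries can be Gauss-reduced in time $\tO(p)$; see~\cite{Sch91}. The reduced basis attains the two successive minima, so its first vector is a shortest one and $\ell_1-\ell_2\le\log(2/\sqrt3)$.

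\begin{theorem}[Simulation]\label{thm:machine}
Suppose that a machine maps a set of binary strings of equal length to strings of equal length within time $T$, and that both lengths are at most $T$. Then a network of size $\tO(T)$ computes the same map.
\end{theorem}

Since $t=\varrho(t)-\varrho(-t)$, we may use neurons without activation at the price of a factor four in the size. With this convention, sizes add under concatenation, and carrying one number alongside a network costs one weight per layer. The number of layers never exceeds the size in our constructions. For $\chi\in\{0,1\}$ and $|y|\le y_{\max}$, we have the exact \emph{switch}
\begin{equation}\label{eq:switch}
\chi y=\varrho\bigl(y-(1-\chi)y_{\max}\bigr)-\varrho\bigl(-y-(1-\chi)y_{\max}\bigr).
\end{equation}
Hence a bounded real number can be multiplied exactly by an integer given by $p$ digits, with $\calO(p)$ weights and $\calO(1)$ layers. The bound $y_{\max}$ does not affect the size.

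\begin{lemma}[Digits]\label{lem:digits}
Let $p\ge1$ and $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] A network of size $\calO(p)$ maps every $t\in[0,2^p)$ outside $\Z+(-\gamma,0)$ to $\lfloor t\rfloor$.
\item[(b)] A network of size $\tO(p)$ maps every integer in $[0,2^p)$ to its binary digits.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\notin\Z+(-\gamma,0)$, the ramp
\begin{equation}\label{eq:ramp}
\chi=\gamma^{-1}\bigl(\varrho(t-2^j+\gamma)-\varrho(t-2^j)\bigr)
\end{equation}
is the indicator of $t\ge2^j$. For $j=p-1,\dots,0$, subtract $2^j\chi$ from $t$ and add it to an accumulator. This proves (a).

For (b), take $\gamma=1$ and assume that $p$ is a power of two. Stopping halfway splits the integer into two integers with $p/2$ digits. We split these in parallel and continue in the same way. Each of the $\log p$ stages has size $\calO(p)$.
\end{proof}

\begin{lemma}[Routing]\label{lem:routing}
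For bounded real vectors $y\in\R^n$ and $w\in\R^\eta$, and with the indices as further inputs, the maps
\[
y\mapsto(y_{j_e})_{e\le\eta}\qquad\text{and}\qquad w\mapsto\Bigl(\sum_{e:\,i_e=i}w_e\Bigr)_{i\le n}
\]
are computed exactly by networks with $\calO(\log\eta)$ layers and size $\calO(\eta\log\eta)$.
\end{lemma}

\begin{proof}
For integers $t,t'$, the indicator of $t>t'$ is $\varrho(t-t')-\varrho(t-t'-1)$. By~\eqref{eq:switch}, two records with integer keys can therefore be compared and exchanged with $\calO(1)$ weights. There are sorting networks of depth $\calO(\log m)$ for $m$ keys~\cite{AKS83}. Within the stated bounds, we can thus sort $n+\eta$ records, replace their values by prefix sums, and sort them back to their original positions.

For the first map, use records with key $2j$ and value $y_j-y_{j-1}$, where $y_0=0$, and records with key $2j_e+1$ and value zero. The latter receive $y_{j_e}$. For the second map, use records with key $2i_e$ and value $w_e$, and records with key $2i+1$ and value zero. The latter receive $\sum_{i_e\le i}w_e$, and we take differences.
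\end{proof}

\begin{lemma}[Integer matrix product]\label{lem:product}
Let $a\le2^p$. A network of size $\tO(a^2p)$ maps the digits of $X,Y\in\{0,\dots,2^p-1\}^{a\times a}$ to those of $XY$.
\end{lemma}

\begin{proof}
The entries of $XY$ are less than $H=2^{3p}$. With indices starting at zero,
\[
\sum_{i,j}(XY)_{ij}H^{i+aj}=\sum_{l,j}H^{aj}\,Y_{lj}\,\xi_l,\qquad \xi_l=\sum_iX_{il}H^i.
\]
The numbers $\xi_l$ cost $\calO(a^2p)$ weights in total, and so do the products $Y_{lj}\xi_l$. Lemma~\ref{lem:digits}(b) extracts the $3a^2p$ digits of the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neumann}]
To multiply a vector by $B$, apply the first map of Lemma~\ref{lem:routing}, multiply by the values of $B$ using~\eqref{eq:switch}, and apply the second map. Including the cost of carrying $B$ and $y$, this takes $\calO(\eta b\log\eta)$ weights. Starting from $z=0$, the $K$-fold repetition of $z\mapsto y+2Bz$ gives $Sy$.
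\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
Replace the tapes by finitely many binary stacks. As in~\cite{SS95}, encode a stack $w_1w_2\cdots$ by a single number, here $\sum_i(w_i+1)4^{-i}$. The code is $0$ for the empty stack, lies in $[\frac14,\frac5{12}]$ if $w_1=0$, and lies in $[\frac12,\frac23]$ if $w_1=1$. Continuous piecewise linear functions distinguish these cases, and pushing or popping a known symbol is an affine map. By~\eqref{eq:switch}, one ordinary step is a network of constant size. Strings of known length are encoded by an affine map and decoded by Lemma~\ref{lem:digits}(b).

To request a product, the machine writes $\log a$ and $\log p$ in unary on two stacks, writes the factors on a third, and enters a waiting state. We concatenate $\calO(T)$ step networks. After step $t$, we insert the network of Lemma~\ref{lem:product}, with decoding and encoding, for every pair $(a,p)$ such that $a^2p$ divides $t$. A switch accepts its result and ends the waiting state precisely if the machine is waiting for this pair. Only finitely many configurations occur. Hence narrow hat functions test this condition exactly, and the discarded results are bounded.

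A request waits at most $a^2p$ steps, so $\calO(T)$ steps suffice. There are $\calO(\log^2(2T))$ pairs. Each is inserted $\calO(T/(a^2p))$ times and contributes $\tO(T)$ weights.
\end{proof}

\section{Lattice reduction -- proof of Theorem~\ref{thm:lattice}}\label{sec:lattice}

By Theorem~\ref{thm:machine}, it suffices to describe a machine with running time $\tO(\nu^7d^2\beta)$. Constants may depend on $h$.

The \emph{spread} of a profile is $\max_i\ell_i-\min_i\ell_i$. For an interval $J$ of indices, $M_J$ denotes the columns with index in $J$, projected onto the orthogonal complement of the columns before $J$. Its profile is the restriction of the profile of $M$ to $J$.

We call $X$ a \emph{$\sigma$-copy} of $X'$ if $X=EX'$ for a linear map $E$ between their spans with condition number at most $2^\sigma$. In this case, the differences $\ell_i-\ell_j$ of the two bases agree up to $\sigma$. The relation is preserved by column operations on both bases, and the parameters add when copies are copied. It also passes to the blocks $X_J$ and $X'_J$, since restricting $E$ to a subspace or passing to a quotient does not increase its condition number. We fix $\sigma=1/(4h+4)$.

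A size-reduced matrix $R$ of order $m$ satisfies
\begin{equation}\label{eq:sizered}
\norm R_2\le m\max_iR_{ii},\qquad\norm{R^{-1}}_2\le2^m/\min_iR_{ii},
\end{equation}
where the second bound follows by back substitution. To \emph{truncate} $R$, we scale it by a power of two so that its least diagonal entry lies in $[2^{2m+C},2^{2m+C+1})$, and round all entries to integers. By~\eqref{eq:sizered}, the result $X$ is a $\sigma$-copy of $R$ if the constant $C$ is large enough. If $R$ has spread $\rho$, then $\norm{X^{\pm1}}_2\le2^{\calO(\rho+m)}$.

The next lemma restores the triangular form. Its error analysis is of the kind used in~\cite{DDH07}.

\begin{lemma}[Normalization]\label{lem:normalize}
Let $X\in\Z^{m\times m}$ with $\norm{X^{\pm1}}_2\le2^p$ and $p\ge m$. In time $\tO(m^2p)$, a machine finds a unit upper triangular integer matrix $Y$ and a size-reduced matrix $R$ with dyadic entries of $\calO(p)$ digits such that $R=EXY$, where all singular values of $E$ lie in $[2^{-\sigma/2},2^{\sigma/2}]$.
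\end{lemma}

\begin{proof}
After padding with an identity block, $m$ is a power of two. We compute the Cholesky factor of $X^\top X$ together with its inverse by recursion, using $p'$ fractional digits. For a matrix with blocks $G_{11},G_{12},G_{22}$, we first treat $G_{11}$ and form $R_{12}=R_{11}^{-\top}G_{12}$. We then treat $G_{22}-R_{12}^\top R_{12}$ and form the remaining block $-R_{11}^{-1}R_{12}R_{22}^{-1}$ of the inverse. This takes time $\tO(m^2(p+p'))$.

The derivative of the Cholesky factor is $\dot R=\Psi(R^{-\top}\dot GR^{-1})R$, where $\Psi$ keeps the upper triangle and halves the diagonal. Hence $G\mapsto(R,R^{-1})$ is bounded and Lipschitz with constants $2^{\calO(p)}$ on the convex set of symmetric matrices with spectrum in $[2^{-4p},2^{4p}]$.

Let $\varepsilon(m')$ bound the error of a recursive call of order $m'$, measured against the exact factors of its own input. Exact Schur complements inherit the spectral bounds of their matrix. The computed ones differ from them by at most $2^{\calO(p)}(\varepsilon(m'/2)+2^{-p'})$. As long as this difference is below $2^{-5p}$, the spectral bounds deteriorate by at most a factor two per level, and
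\[
\varepsilon(m')\le2^{\calO(p)}\bigl(\varepsilon(m'/2)+2^{-p'}\bigr).
\]
By induction, $p'=\calO(p\log(2m))$ keeps all errors below $2^{-Cp}$, for any prescribed constant $C$. Rounding the factor to $\calO(p)$ digits gives an upper triangular matrix $\widehat R=EX$ with $E$ as claimed.

Finally, define the rows of $Y$ from the bottom upwards. For $j>i$, let $-Y_{ij}$ be an integer nearest to $\sum_{l>i}\widehat R_{il}Y_{lj}/\widehat R_{ii}$. Then $R=\widehat RY$ is size-reduced, and $Y=\widehat R^{-1}R$ has entries with $\calO(p)$ digits. We organize this exact back substitution recursively: compute the lower half of the rows, add their contribution to the upper half, and compute the upper half. On each level there are $\calO(m/a)$ products of an $a\times a$ with an $a\times m$ matrix, which take time $\tO(m^2p)$ together.
\end{proof}

\subsubsection*{The algorithm}
Put $d_j=2(\nu/2)^j$ and $\Gamma_j=2\cdot64^j$ for $0\le j\le h$. A \emph{call of level $j$} receives a truncated basis $X$ of order $d_j$. It applies unimodular column operations to $X$ and returns their product. Estimates of profiles are read from the diagonal of a triangular matrix, with logarithms evaluated to accuracy $1/4$.

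A call of level $0$ Gauss-reduces $X$ if its estimate of $\ell_1-\ell_2$ exceeds $3$. Otherwise it does nothing.

A call of level $j\ge1$ divides its indices into $\nu$ consecutive \emph{blocks} of length $d_j/\nu$. Two adjacent blocks then have $d_{j-1}$ indices. The call first \emph{normalizes}: it applies Lemma~\ref{lem:normalize}, replaces $X$ by $XY$, and keeps $R$. It records an estimate $\widehat\rho$ of the initial spread. As long as the estimated drop exceeds
\begin{equation}\label{eq:stop}
48\,\Gamma_{j-1}\bigl(\widehat\rho/\nu^2+d_j\bigr),
\end{equation}
it performs a \emph{sweep}. A sweep consists of the following step for $i=1,\dots,\nu-1$ and then for $i=\nu-1,\dots,1$.
\begin{quote}
Truncate the diagonal block of $R$ belonging to blocks $i$ and $i+1$, and pass it to a call of level $j-1$. Apply the returned matrix to the corresponding columns of $X$, and normalize.
\end{quote}
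The machine passes the truncation of $M$ to a call of level $h$ and multiplies $M$ by the returned matrix.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
We analyze the exact basis throughout. At any moment, let $M'$ be $M$ multiplied by all column operations made so far, including those of unfinished calls. Profiles, drops, and spreads refer to $M'$.

(a) \emph{Evolution of the profile.}
Consider a call with index interval $J$. Its matrices $X$ and $R$ arise from $M'_J$ through at most $2h+2$ truncations and normalizations, since $X$ itself is updated exactly. They are therefore $\frac12$-copies of $M'_J$, and all estimated differences $\ell_i-\ell_l$ have error at most $1$.

Normalization does not change the profile. When a call of level $0$ acts on indices $i,i+1$, the difference $\ell_i-\ell_{i+1}$ is above $2$ before and below $2$ afterwards. The sum $\ell_i+\ell_{i+1}$ is preserved. The new $\ell_i$ is at least the old $\ell_{i+1}$, because a non-zero vector of this two-dimensional lattice has length at least $2^{\min(\ell_i,\ell_{i+1})}$. Thus the profile changes only by \emph{moves}
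\[
(\ell_i,\ell_{i+1})\mapsto(\ell_i-x,\ell_{i+1}+x),\qquad0\le x\le\ell_i-\ell_{i+1}.
\]
We call $x$ the \emph{amount} of the move.

Moves inside $J$ do not increase the prefix maxima of the profile on $J$ and do not decrease its suffix minima. In particular, neither the drop nor the spread on $J$ increases. If $u_i$ are the prefix maxima and $\delta$ is the drop at some moment, then
\begin{equation}\label{eq:band}
u_i-\delta\le\ell_i\le u_i\qquad(i\in J)
\end{equation}
for the rest of the call. A move lowers exactly one prefix sum, by its amount. Since the profile stays in $[0,\beta]$, the amounts of all moves of the algorithm sum to at most $d^2\beta$.

Let $\rho$ be the initial spread of a call of level $j$, and put $t=\rho/\nu^2+d_j$. By~\eqref{eq:stop} and the accuracy of the estimates,
\begin{equation}\label{eq:exit}
\begin{aligned}
\delta&\ge32\,\Gamma_{j-1}t&&\text{at the start of each sweep},\\
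\delta&\le\Gamma_jt&&\text{at the end of the call}.
\end{aligned}
\end{equation}
The second bound also holds for $j=0$, where the final drop is at most $4$.

(b) \emph{Effect of one sweep.}
Assume inductively that calls of level $j-1$ terminate. Consider a sweep of level $j$ with initial drop $\delta$ and final drop $\delta^+$. Let $a_i$ be the initial mean of the profile on block $i$. In the forward step $i$, let $x_i\ge0$ be the decrease of the mean on block $i$, and let $e_i$ be the final drop on blocks $i,i+1$. Define $x_i'$ and $e_i'$ in the same way for the backward step. We claim that
\begin{equation}\label{eq:sweep}
\delta^+\le3\tau+\Delta,\qquad\text{where}\quad\tau=\sum_i(x_i+x_i'),\quad\Delta=\sum_i(e_i+e_i').
\end{equation}

After the forward step $i$, block $i+1$ has mean $a_{i+1}+x_i$. So all entries of block $i$ are at most $a_{i+1}+x_i+e_i$. Their mean is at least $a_i-x_i$, which gives $a_i\le a_{i+1}+2x_i+e_i$. Consequently, for $i<l$, the entries of block $i$ at this moment are at most
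\begin{equation}\label{eq:forward}
a_l+2\tau+\textstyle\sum_qe_q.
\end{equation}

Now consider the moment after the backward step $l$. Block $l+1$ has reached its final values, and we denote their minimum by $\mu$. The entries of block $l$ are at most $\mu+e_l'$. Their mean is at least $a_l-\tau$, so $a_l\le\mu+e_l'+\tau$. The blocks $i<l$ still obey~\eqref{eq:forward}. Hence all entries of blocks $1,\dots,l$ are at most $\mu+3\tau+\Delta$. The remaining steps act inside these blocks and do not raise their maximum. This bounds the final drop between different blocks. Within a block, the drop is at most $\Delta$, by the last step that involved it. This proves~\eqref{eq:sweep}.

To bound $\Delta$, we use~\eqref{eq:band} at the start of the sweep. A subcall on the indices $i,\dots,l$ has initial spread at most $u_l-u_i+\delta$. Each increment of $u$ is covered by at most four subcalls. The initial spreads of the subcalls therefore sum to at most $4\rho+2\nu\delta$, and their orders sum to at most $4d_j$. With~\eqref{eq:exit} and $\nu\ge16\Gamma_{j-1}$, we obtain
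\[
\Delta\le4\Gamma_{j-1}t+2\Gamma_{j-1}\delta/\nu\le\delta/4.
\]
So every sweep either halves the drop or has $\tau\ge\delta/12$.

(c) \emph{Number of sweeps.}
Give a call, and each of its sweeps, the \emph{load} $d_j^2(\rho+d_j)$. Every sweep starts with $64\rho/\nu^2\le\delta\le\rho$. Hence at most $2\log\nu$ sweeps of a call halve the drop.

For any other sweep, let $f(l)\ge0$ be the decrease of the $l$th prefix sum on $J$, so that $f(0)=f(d_j)=0$. Some $i$ has $x_i+x_i'\ge\delta/(12\nu)$. At the end of block $i$, we thus have $f\ge d_j\delta/(12\nu^2)$. By~\eqref{eq:band}, $|f(l)-f(l-1)|\le\delta$. Integrating the piecewise linear interpolant of $f$, we see that the moves in this sweep have total amount
\[
\sum_lf(l)\ge\frac{(\max f)^2}{\delta}\ge\frac{d_j^2\,\delta}{144\,\nu^4}\ge\frac{d_j^2(\rho+d_j)}{3\nu^6}.
\]
In the last step we used $\delta\ge64(\rho+d_j)/\nu^2$. Since the total amount is finite, calls of level $j$ terminate.

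Let $\mathcal C_j$ and $\mathcal S_j$ be the total loads of all calls and of all sweeps of level $j$. Sweeps of one level do not overlap in time. Each has fewer than $2\nu$ subcalls, whose loads are at most $4/\nu^2$ times its own. Therefore
\[
\mathcal S_j\le2\,\mathcal C_j\log\nu+3\nu^6d^2\beta,\qquad
\mathcal C_{j-1}\le\frac8\nu\,\mathcal S_j\le\frac12\,\mathcal C_j+24\nu^5d^2\beta.
\]
Since $\mathcal C_h\le2d^2\beta$, it follows that $\mathcal C_j\le48\nu^5d^2\beta$ and $\mathcal S_j=\calO(\nu^6d^2\beta)$ for all $j$.

(d) \emph{Running time and output.}
We check that a call needs only $\calO(p)$ digits per entry, where $p=\rho+d_j$. Its input $X_0$ satisfies $\norm{X_0^{\pm1}}_2\le2^{\calO(p)}$. During the call, $X$ is the image of $M'_J$ under a fixed linear map, and the range of the profile on $J$ does not grow. Hence the diagonal of $R$ stays within constant factors of the range of the diagonal of $X_0$. By~\eqref{eq:sizered}, we have $\norm{X^{\pm1}}_2\le2^{\calO(p)}$ after each normalization.

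The accumulated transformation $X_0^{-1}X$ and its inverse obey the same bound. This also holds at level $0$, since a Gauss-reduced basis attains the successive minima. As subcalls have a smaller $p$, the bound on $X^{\pm1}$ holds before each normalization as well. By Lemma~\ref{lem:normalize}, the total time is
\[
\sum_j\tO(\mathcal C_j+\nu\,\mathcal S_j)=\tO(\nu^7d^2\beta).
\]

Assertion (i) is~\eqref{eq:exit} for $j=h$. For (ii), the $i$th column of the final size-reduced matrix $R$ has norm at most $\sqrt d\max_{l\le i}R_{ll}$, and $R$ is a $\frac12$-copy of $M'$.
\end{proof}

\section{The $2$-adic block method -- proof of Theorem~\ref{thm:main}}\label{sec:solver}

After dividing $A$ and $r$ by $\Lambda$, we may assume $\Lambda=1$. Let $B$ be the matrix with indices $i_e,j_e$ and values $-\lfloor Na_e\rfloor$, and put
\[
\tA=I-2B,\qquad\tr=2\lfloor Nr\rfloor.
\]
Let $\calP$ be the set of all pairs $(\tA,\tr)$ that arise from inputs in $\calD$.

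\begin{lemma}\label{lem:round}
We have $|\calP|\le N^{4\eta}$. For every input in $\calD$,
\[
\norm{\tA}_2\le3N,\quad\norm{\tr}_2\le3N,\quad\norm{\tA^{-1}}_2\le1,\quad\norm{\tA^{-1}\tr-A^{-1}r}_2\le\epsilon/4.
\]
\end{lemma}

\begin{proof}
There are at most $(n^2(2N+1))^\eta(2N+1)^n\le(3nN)^{2\eta}\le N^{4\eta}$ pairs. The matrix $A'=\tA/(2N)$ and the vector $r'=\tr/(2N)$ differ from $A$ and $r$ in norm by at most $2\eta/N\le\epsilon/(16\kappa^2)$. This gives $\norm{(A')^{-1}}_2\le2\kappa$ and the first three bounds. The last one follows from
\[
(A')^{-1}r'-x=(A')^{-1}\bigl(r'-r-(A'-A)x\bigr),
\]
where $x=A^{-1}r$ satisfies $\norm x_2\le\kappa$.
\end{proof}

Fix $h$, and let $\Gamma$ be as in Theorem~\ref{thm:lattice}. Let $\nu\ge16\Gamma$ be the least even number for which $d=2(\nu/2)^h\ge\sqrt\eta$. We set
\begin{gather*}
s=\lfloor d/64\rfloor,\qquad s'=d-s-1,\\
k=\lceil16\eta b/s\rceil+2\Gamma d+4b,\qquad Q=2^k,\qquad K=40k.
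\end{gather*}
With constants depending on $h$,
\begin{equation}\label{eq:orders}
d=\calO(\eta^{1/2}),\qquad\nu=\calO(\eta^{1/(2h)}),\qquad K=\calO(\eta^{1/2}b).
\end{equation}
Moreover, $s'\ge62s$, $Q\ge2^{20}$, and $2^K=Q^{40}$. Both $|\calP|$ and $|\det\tA|$ are at most $Q^{s/4}$. Each of $n$, $d$, $\sqrt n\,\norm{\tA}_2$, $\norm{\tr}_2$, and $4/\epsilon$ is at most $\sqrt Q$. We use these bounds without further mention.

The first lemma provides directions along which every right-hand side can be corrected so that the solution has a short denominator.

\begin{lemma}[Right projection]\label{lem:V}
There is a matrix $V\in\{1,\dots,Q^3\}^{n\times s}$ with the following property. For every $\tA$ occurring in $\calP$ and every $g\in\Z^n$, there are an integer $c_0$ and a vector $c'\in\Z^s$ such that
\[
c_0g+Vc'\in\tA\Z^n,\qquad1\le c_0\le Q^3,\qquad\norm{c'}_\infty\le Q^3.
\]
\end{lemma}

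\begin{proof}
Choose the columns $v_1,\dots,v_s$ independently and uniformly. Fix $\tA$, and consider the group $G=\Z^n/\tA\Z^n$ of order $|\det\tA|$. As $v$ runs through the points of one coset in $\{1,\dots,Q^3\}^n$, the sets $v+\tA[0,1)^n$ are disjoint. They have volume $|G|$ and lie in a cube of side $Q^3+2Q$. So a column falls into a given coset with probability at most $(1+2Q^{-2})^n/|G|\le2/|G|$.

For $0\le j\le s$, define the subsets
\begin{align*}
\calY_j&=\Bigl\{\sum_{i\le j}t_iv_i\Bigm|t_i\in\{0,\dots,Q-1\}\Bigr\},\\
\calR_j&=\{g\mid tg\in\calY_j-\calY_j\text{ for some }t\in\{1,\dots,Q-1\}\}
\end{align*}
of $G$. Both increase with $j$. If $v_{j+1}\notin\calR_j$, then $|\calY_{j+1}|=Q|\calY_j|$. Since $|G|\le Q^{s/4}$, at least $s/2$ indices $j<s$ satisfy $v_{j+1}\in\calR_j$.

Suppose that $|\calR_s|\le|G|/Q$. Then at least $s/2$ of the events
\[
\{|\calR_j|\le|G|/Q\text{ and }v_{j+1}\in\calR_j\},\qquad0\le j<s,
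\]
occur. Given $v_1,\dots,v_j$, the $j$th event has probability at most $2/Q$. Hence $|\calR_s|\le|G|/Q$ has probability at most $2^s(2/Q)^{s/2}$. The sum over all $\tA$ is at most $(64/Q)^{s/4}<1$. We can thus fix $V$ such that $|\calR_s|>|G|/Q$ for every $\tA$.

Given $g$, the $Q$ translates $\calR_s+tg$ with $0\le t<Q$ cannot be disjoint. So $t_0g=g_1-g_2$ in $G$, with $1\le t_0<Q$ and $g_1,g_2\in\calR_s$. By definition, $t_ig_i=Vc^{(i)}$ in $G$ for $i=1,2$, with $1\le t_i<Q$ and $\norm{c^{(i)}}_\infty<Q$. Take $c_0=t_0t_1t_2$ and $c'=t_1c^{(2)}-t_2c^{(1)}$.
\end{proof}

Fix such a $V$. For a pair in $\calP$, let $S$ be as in~\eqref{eq:S}, and set
\[
W=\begin{pmatrix}Q^{18}\tr&V\end{pmatrix}\in\Z^{n\times(s+1)}.
\]
We have $\norm V_2\le Q^4$ and $\norm W_2\le Q^{19}$. The second lemma shows that a short denominator can be recognized from $s'$ linear measurements.

\begin{lemma}[Left projection]\label{lem:U}
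There is a matrix $U\in\{1,\dots,Q^3\}^{n\times s'}$ with the following property for every pair in $\calP$. If $c\in\Z^{s+1}$ and $y\in\Z^{s'}$ satisfy
\begin{equation}\label{eq:short}
\norm c_2\le Q^{12},\qquad\norm y_2\le Q^{30},\qquad y\equiv U^\top SWc\pmod{Q^{40}},
\end{equation}
then there are an integer $1\le q\le Q$ and a vector $z'\in\Z^n$ such that
\[
\tA z'=qWc,\qquad\norm{z'}_\infty\le2Q^{31},\qquad z'\equiv qSWc\pmod{Q^{40}}.
\]
\end{lemma}

\begin{proof}
(a) Let $\vartheta\in\R^n$, let $\delta=Q^{-10}$, and let $u$ be uniform in $\{1,\dots,Q^3\}^n$. Suppose that the event $\dist(u^\top\vartheta,\Z)\le\delta$ has probability greater than $2/Q$. We show that
\begin{equation}\label{eq:nearrational}
\max_i\dist(q\vartheta_i,\Z)\le2Q\delta\qquad\text{for some integer }1\le q\le Q.
\end{equation}

For each $i$, we can fix the other coordinates of $u$ so that the event holds for more than $Q^2$ values of $u_i$. Two of these values differ by some $q_i$ with $1\le q_i<Q$, and then $\dist(q_i\vartheta_i,\Z)\le2\delta$. So $|\vartheta_i-\phi_i|\le2\delta$ for some $\phi_i\in q_i^{-1}\Z$. If the $\phi_i$ generate a subgroup of $\R/\Z$ of order $q\le Q$, then~\eqref{eq:nearrational} holds.

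Otherwise, for some $m$, the numbers $\phi_1,\dots,\phi_m$ generate a subgroup of order $q\in(Q,Q^2]$. Each residue $u_i\bmod q_i$ is within total variation distance $Q^{-2}$ of the uniform distribution. For exactly uniform residues, $\sum_{i\le m}u_i\phi_i$ would be uniform on the subgroup. So this sum takes each value with probability at most $1/q+nQ^{-2}\le2/Q$. Given $u_{m+1},\dots,u_n$, the event confines the sum to an arc of length $2\delta+4nQ^3\delta<Q^{-2}$. This arc contains at most one element of the subgroup, which contradicts our assumption.

(b) Choose the columns of $U$ independently and uniformly. There are at most $Q^{s/4}Q^{13(s+1)}\le Q^{27s}$ choices of a pair in $\calP$ and a vector $c$ with $\norm c_2\le Q^{12}$. For each, put $\vartheta=Q^{-40}SWc$. If~\eqref{eq:short} holds for some $y$, then the event in (a) holds for every column of $U$. When~\eqref{eq:nearrational} fails, this has probability at most $(2/Q)^{s'}\le Q^{-31s}$. We can therefore fix $U$ such that~\eqref{eq:short} always implies~\eqref{eq:nearrational}.

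By~\eqref{eq:nearrational}, there is $z'\equiv qSWc\pmod{Q^{40}}$ with $\norm{z'}_\infty\le2Q^{31}$. By~\eqref{eq:S}, we have $\tA z'\equiv qWc\pmod{Q^{40}}$. Both sides have norm at most $Q^{32}$, so they are equal.
\end{proof}

Fix such a $U$, and note that $\norm U_2\le Q^4$. Let $F\equiv U^\top SW\pmod{Q^{40}}$ have entries of absolute value at most $Q^{40}/2$. The size-reduced matrix
\begin{equation}\label{eq:M}
M=\begin{pmatrix}Q^{40}I_{s'}&F\\0&Q^{18}I_{s+1}\end{pmatrix}\in\Z^{d\times d}
\end{equation}
generates the lattice of all vectors $(y,Q^{18}c)$ with integer $c$ and $y\equiv U^\top SWc\pmod{Q^{40}}$. We write $c=(c_0,c')$ with $c'\in\Z^s$. Let $M'$ be the basis given by Theorem~\ref{thm:lattice} with $\beta=K$. By the choice of $k$ and $\nu$,
\[
\drop(M')\le\Gamma(40k/\nu^2+d)\le k.
\]

\begin{lemma}[Recovery]\label{lem:recover}
Let $(y,Q^{18}c)$ be a shortest column of $M'$ among those with $c_0\ne0$. Then~\eqref{eq:short} holds, and $z=\tA^{-1}Wc$ satisfies
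\begin{equation}\label{eq:approx}
\Bigl\lVert\frac{z}{c_0Q^{18}}-\tA^{-1}\tr\Bigr\rVert_2\le\frac\epsilon4.
\end{equation}
A machine computes each $z_i$ from $(SWc)_i\bmod Q^{40}$ in time $\tO(K)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:V} with $g=Q^{18}\tr$ gives a vector $c^*$ with $c_0^*\ne0$ and $\norm{c^*}_2\le Q^4$ for which $z^*=\tA^{-1}Wc^*$ is integral. We have $\norm{z^*}_2\le Q^{23}$ and $z^*\equiv SWc^*\pmod{Q^{40}}$. Hence $(U^\top z^*,Q^{18}c^*)$ is a lattice vector of norm at most $2Q^{27}$.

Expand this vector in the basis $M'$, and let $j$ be the last index with a non-zero coefficient. Then $2^{\ell_j'}\le2Q^{27}$. By the bound on the drop and Theorem~\ref{thm:lattice}(ii), the first $j$ columns have norm at most $4\sqrt d\,Q^{28}\le Q^{30}$. Since $c_0^*\ne0$, one of them has $c_0\ne0$. This proves~\eqref{eq:short}. The left-hand side of~\eqref{eq:approx} equals
\[
\frac{\norm{\tA^{-1}Vc'}_2}{|c_0|\,Q^{18}}\le Q^{4+12-18}\le\frac\epsilon4.
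\]

By Lemma~\ref{lem:U}, $z=z'/q$. The two-dimensional lattice
\[
\{(Q^{30}t,t')\mid t,t'\in\Z,\ t'\equiv t\,(SWc)_i\ (\mathrm{mod}\ Q^{40})\}
\]
has determinant $Q^{70}$. It contains the non-zero vector $(Q^{30}q,z_i')$, whose norm is at most $3Q^{31}$. The norms of two independent lattice vectors have product at least $Q^{70}>9Q^{62}$. So a shortest vector is parallel to $(Q^{30}q,z_i')$, and Gauss reduction yields $z_i=t'/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrices $U$ and $V$ do not depend on the input, so we may use them in the weights. The network has five stages.

(a) \emph{Rounding.}
After a shift by $N$, Lemma~\ref{lem:digits} yields the digits of $\lfloor Na_e\rfloor$ and $\lfloor Nr_i\rfloor$ for all inputs in $\calD_\gamma$. It also yields the digits of the indices. This costs $\tO(\eta b)$ weights and is the only use of $\gamma$. All later stages compute exactly and see only finitely many different inputs. We store a copy of these $\calO(\eta b)$ digits as a single integer, which is carried through stages (b) and (c).

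(b) \emph{Projection.}
The entries of $U^\top SW$ are integers with $\calO(Kb)$ digits. Choose a power of two $H=2^{\calO(Kb)}$ such that they always lie in $(-H/2,H/2)$, and put
\[
\xi=U\,(1,H,\dots,H^{s'-1})^\top,\qquad\zeta=W\,(1,H^{s'},\dots,H^{ss'})^\top.
\]
The vector $\xi$ is constant, and $\zeta$ is $Q^{18}\tr$ plus a constant vector. By Theorem~\ref{thm:neumann}, $\tO(K\eta b)$ weights suffice to compute
\[
\xi^\top S\zeta=\sum_{i=0}^{s'-1}\sum_{j=0}^{s}(U^\top SW)_{ij}\,H^{i+js'}.
\]
Adding a constant raises every coefficient by $H/2$, so that all coefficients lie in $[0,H)$. Lemma~\ref{lem:digits}(b) then extracts the digits of $U^\top SW$ with $\tO(d^2Kb)$ weights.

(c) \emph{Lattice reduction.}
By Theorems~\ref{thm:machine} and~\ref{thm:lattice}, a network of size $\tO(d^2Kb+\nu^7d^2K)$ forms the basis~\eqref{eq:M}, reduces it, and selects $c$ as in Lemma~\ref{lem:recover}. It stores the digits of $c$ together with those from (a) in one integer and then extracts all of them.

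(d) \emph{Second Neumann sum.}
We form $Wc=Q^{18}c_0\tr+Vc'$. The first term costs $\calO(nb)$ weights by~\eqref{eq:switch}, and the second is a linear layer with $ns$ weights. Theorem~\ref{thm:neumann} gives $SWc$, and Lemma~\ref{lem:digits}(b) extracts the $\calO(Kb)$ digits of each component in parallel. The number $c_0$ is carried along and decoded in the same way. This stage has size $\tO(K\eta b)$.

(e) \emph{Recovery.}
By Lemma~\ref{lem:recover} and Theorem~\ref{thm:machine}, $\tO(nKb)$ weights suffice to compute all quotients $z_i/(c_0Q^{18})$ to accuracy $2^{-b}$. A final affine layer turns their digits into the output.

By Lemma~\ref{lem:round} and~\eqref{eq:approx}, the error is at most $\epsilon/4+\epsilon/4+\sqrt n\,2^{-b}\le\epsilon$. By~\eqref{eq:orders}, the total size is
\[
\tO\bigl(\nu^7\eta^{3/2}b^2\bigr)=\tO\bigl(\eta^{3/2+7/(2h)}\,b^2\bigr).
\]
Since $b=\calO(\log\eta\cdot\log(2\kappa/\epsilon))$, any $h\ge7/\theta$ gives the claimed bound.
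\end{proof}

\section{Possible extensions}\label{sec:ext}

We close with three problems that our arguments leave open.

\subsubsection*{Uniform error}
We do not know whether subquadratic size is possible on all of $\calD$ with the ReLU activation alone. The exceptional set cannot simply be dropped from our construction, because some of its layers have bounded width. Indeed, let $A=\Lambda I$ and suppose that a hidden layer has fewer than $n$ neurons. By the Borsuk--Ulam theorem, the network takes equal values at two opposite right-hand sides of norm $\Lambda$. Its error is at least $1$ at one of them.

\subsubsection*{The exponent}
We do not claim that $3/2$ is optimal, and we know of no lower bound with an exponent above $1$. Within our method, $K$ sparse products cost $\eta K$ weights, while the projected matrix has about $\eta^2/K$ digits. An improvement would have to avoid one of these two costs.

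\subsubsection*{Explicit weights}
The matrices $U$ and $V$ are the only non-explicit part of the network. The proofs of Lemmas~\ref{lem:V} and~\ref{lem:U} show that a random choice works for all inputs at once, with probability at least $1-2^{-\eta b}$. A deterministic construction remains to be found.

\begin{thebibliography}{EGGSV07}

\bibitem[AKS83]{AKS83}
M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi.
Sorting in $c\log n$ parallel steps.
\emph{Combinatorica}, 3:1--19, 1983.

\bibitem[BMM98]{BMM98}
P.~L. Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Comput.}, 10:2159--2173, 1998.

\bibitem[BS11]{BS11}
C.~Bright and A.~Storjohann.
Vector rational number reconstruction.
In \emph{Proc. ISSAC}, 2011.

\bibitem[BZ10]{BZ10}
R.~P. Brent and P.~Zimmermann.
\emph{Modern Computer Arithmetic}.
Cambridge Univ. Press, 2010.

\bibitem[Cop94]{Cop94}
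D.~Coppersmith.
Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm.
\emph{Math. Comp.}, 62:333--350, 1994.

\bibitem[DDH07]{DDH07}
J.~Demmel, I.~Dumitriu, and O.~Holtz.
Fast linear algebra is stable.
\emph{Numer. Math.}, 108:59--91, 2007.

\bibitem[Dix82]{Dix82}
J.~D. Dixon.
Exact solution of linear equations using $p$-adic expansions.
\emph{Numer. Math.}, 40:137--141, 1982.

\bibitem[DMU26]{DMU26}
B.~D\"orich, R.~Maier, and L.~Ullmer.
Complexity bounds on neural networks for the solution of structured linear systems of equations.
arXiv:2603.19043, 2026.

\bibitem[EGGSV07]{EGGSV07}
W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard.
Faster inversion and other black box matrix computations using efficient block projections.
In \emph{Proc. ISSAC}, 2007.

\bibitem[HS52]{HS52}
M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
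\emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem[KEF21]{KEF21}
P.~Kirchner, T.~Espitau, and P.-A. Fouque.
Towards faster polynomial-time lattice reduction.
In \emph{Proc. CRYPTO}, 2021.

\bibitem[Kel26]{Kel26}
J.~A. Kelner.
Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations.
arXiv:2609.38101, 2026.

\bibitem[KPRS22]{KPRS22}
G.~Kutyniok, P.~Petersen, M.~Raslan, and R.~Schneider.
A theoretical analysis of deep neural networks and parametric PDEs.
\emph{Constr. Approx.}, 55:73--125, 2022.

\bibitem[KS01]{KS01}
H.~Koy and C.~P. Schnorr.
Segment LLL-reduction of lattice bases.
In \emph{Cryptography and Lattices (CaLC)}, 2001.

\bibitem[LSYZ21]{LSYZ21}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang.
Deep network approximation for smooth functions.
\emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.

\bibitem[LZ08]{LZ08}
K.~L\"urwer-Br\"uggemeier and M.~Ziegler.
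On faster integer calculations using non-arithmetic primitives.
In \emph{Proc. Unconventional Computation}, 2008.

\bibitem[Nie22]{Nie22}
Z.~Nie.
Matrix anti-concentration inequalities with applications.
In \emph{Proc. STOC}, 2022.

\bibitem[NS16]{NS16}
A.~Neumaier and D.~Stehl\'e.
Faster LLL-type reduction of lattice bases.
In \emph{Proc. ISSAC}, 2016.

\bibitem[Ope26]{Ope26}
OpenAI.
An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, github.com/openai/math, 2026.

\bibitem[PV21]{PV21}
R.~Peng and S.~Vempala.
Solving sparse linear systems faster than matrix multiplication.
In \emph{Proc. SODA}, 2021.

\bibitem[RBP26]{RBP26}
G.~Romera and J.~A. B\'arcena-Petisco.
A theoretical analysis on the resolution of parametric PDEs via neural networks designed with Strassen algorithm.
arXiv:2501.06539, version of July 2026.

\bibitem[RH23]{RH23}
K.~Ryan and N.~Heninger.
Fast practical lattice reduction through iterated compression.
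In \emph{Proc. CRYPTO}, 2023.

\bibitem[Sch84]{Sch84}
A.~Sch\"onhage.
Factorization of univariate integer polynomials by Diophantine approximation and an improved basis reduction algorithm.
In \emph{Proc. ICALP}, 1984.

\bibitem[Sch91]{Sch91}
A.~Sch\"onhage.
Fast reduction and composition of binary quadratic forms.
In \emph{Proc. ISSAC}, 1991.

\bibitem[SS95]{SS95}
H.~T. Siegelmann and E.~D. Sontag.
On the computational power of neural nets.
\emph{J. Comput. System Sci.}, 50:132--150, 1995.

\bibitem[Yar17]{Yar17}
D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Netw.}, 94:103--114, 2017.

\end{thebibliography}
\end{document}
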